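# The vanishing-noise limit of the rational logit dynamic: a short proof, explicit rates, and sign-changing utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshioka, Tsujimura, and Yoshioka proved that the rational logit dynamic with shape parameter $\kappa\in(0,1]$ converges to a limit equation on finite time intervals as the noise intensity $\eta$ vanishes. Their utility is bounded, Lipschitz continuous, and bounded below by a positive constant. We give a shorter proof. The $\kappa$-th power of each choice probability is a ratio of two $L^{1/\kappa}$ norms, so the triangle inequality and Gronwall's lemma suffice. Under the original assumptions, the proof gives an explicit error bound of the optimal order $\eta^2$ in place of $\eta$. Without the positivity assumption, it gives the order $\eta$ on any interval $[0,T]$ on which the limit equation has a solution with a nonvanishing denominator. This covers the sign-changing utility that those authors fitted to a fishing competition.

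**Keywords:** Rational Logit Dynamic, Vanishing-Noise Limit, Error Estimate.

## 1 Introduction

### 1.1 Research Background

A logit dynamic describes a large population whose members revise their actions using noisy information about a utility. Lahkar and Riedel [1] established its basic theory on a continuous action space. In their model, a new action is drawn from a density proportional to $\exp(\eta^{-1}U)$, where $U$ is the utility and $\eta>0$ is the noise intensity. Other choices than the exponential function can lead to other equilibria for small $\eta$ [2,3].

Yoshioka et al. [4] studied the corresponding question for trajectories. Their rational logit dynamic uses the $\kappa$-exponential function of Kaniadakis [5]:

$$e_\kappa(z)=\left(\kappa z+\sqrt{\kappa^2z^2+1}\right)^{1/\kappa},\quad z\in\mathbb R,\quad \kappa\in(0,1]. \tag{1}$$

Their main result (Proposition 2 in [4]) concerns bounded, Lipschitz continuous utilities with a positive lower bound. It states that, as $\eta\to+0$, solutions converge uniformly on finite time intervals to the solution of the dynamic whose choice density is proportional to $U^{1/\kappa}$. Their proof yields an error of order $\eta$. They also suggested, on computational grounds, that positivity can sometimes be dropped.

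The proof in [4] puts the two choice densities over a common denominator and bounds this denominator from below. It then splits the numerator into three terms and estimates each of them uniformly in $\eta\le\eta_0$ before using Gronwall's lemma. We know of no other proof. Related later studies treat continuity in $\kappa$ for a pair-wise dynamic [6] and well-posedness with a state-dependent noise intensity [7].

### 1.2 Objectives and Contributions

Our objective is a simpler proof of this convergence result. Set $p=1/\kappa\ge1$, and let $\|\cdot\|_p$ be the $L^p$ norm on $\Omega=[0,1]$. With or without noise, the probability of choosing an action in a set $A$ has the form

$$P[w](A)=\frac{\int_A w^p\,\mathrm dy}{\int_\Omega w^p\,\mathrm dy}=\left(\frac{\|w\,\mathbb I_A\|_p}{\|w\|_p}\right)^p, \tag{2}$$

where $w\ge0$ and $\mathbb I_A$ is the indicator function of $A$. We work with the last expression. When $w$ is perturbed, each of the two norms moves by at most the norm of the perturbation. This observation replaces the decomposition and the separate estimates in Eqs. (25)–(29) of [4].

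The argument needs no pointwise comparison of $p$-th powers. As a result, its constants involve neither $\eta_0$ nor an upper bound of $U$. It also needs neither positivity of $U$ nor continuity in the action, provided that the limit equation has a solution with a nonvanishing denominator.

We keep two ingredients from [4]: the rescaling of $e_\kappa$ in its Eq. (23), and the final use of Gronwall's lemma. Our estimate for $P$ is a version of the classical Lipschitz continuity of the Mazur map [8], and we prove it directly in a few lines.

**Section 2** sets up the dynamic and states the results. **Section 3** applies them to the fishing competition model of [4] and examines the sharpness of the rates. **Section 4** gives concluding remarks. The proofs of both propositions are in **Appendix**.

## 2 Formulation and Analysis

### 2.1 Rational Logit Dynamic

Let $\mathfrak B$ be the Borel $\sigma$-algebra of $\Omega=[0,1]$, and let $\mathfrak M$ be the set of probability measures on it. We use the variational norm, normalized as in [4], so that

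$$\|\mu-\nu\|=2\sup_{A\in\mathfrak B}|\mu(A)-\nu(A)|\quad\text{for }\mu,\nu\in\mathfrak M. \tag{3}$$

Throughout the paper, $\kappa\in(0,1]$ is fixed, as in the proof in [4]. The utility $U:\Omega\times\mathfrak M\to\mathbb R$ is bounded and Borel measurable in $x$, and there is a constant $K>0$ such that

$$|U(x;\mu)-U(x;\nu)|\le K\|\mu-\nu\|\quad\text{for all }x\in\Omega\text{ and }\mu,\nu\in\mathfrak M. \tag{4}$$

Every utility allowed in [4] satisfies these conditions. Writing $u_+=\max\{u,0\}$, the rational logit dynamic with $\eta>0$ and its limit equation are

$$\frac{\mathrm d\mu(t,A)}{\mathrm dt}=\frac{\int_A e_\kappa(\eta^{-1}U(y;\mu))\,\mathrm dy}{\int_\Omega e_\kappa(\eta^{-1}U(y;\mu))\,\mathrm dy}-\mu(t,A), \tag{5}$$

$$\frac{\mathrm d\mu(t,A)}{\mathrm dt}=\frac{\int_A U(y;\mu)_+^{1/\kappa}\,\mathrm dy}{\int_\Omega U(y;\mu)_+^{1/\kappa}\,\mathrm dy}-\mu(t,A), \tag{6}$$

for $A\in\mathfrak B$ and $t>0$. A solution is a path $\mu(t)=\mu(t,\cdot)\in\mathfrak M$ that satisfies the equation and, in the variational norm, is continuous for $t\ge0$ and continuously differentiable for $t>0$. For (6), the denominator must be nonzero along the path, including at $t=0$. This holds automatically if $U$ is positive.

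The two equations belong to one family. For $\eta\ge0$, set

$$h_\eta(u)=\frac12\left(u+\sqrt{u^2+(\eta/\kappa)^2}\right),\quad u\in\mathbb R. \tag{7}$$

This is a familiar smoothing of $h_0(u)=u_+$, known as the Chen–Harker–Kanzow–Smale function or as squareplus [9]. For $\eta>0$, definition (1) gives $e_\kappa(u/\eta)=(2\kappa/\eta)^p\,h_\eta(u)^p$, and the constant factor cancels in (5). Hence (5) and (6) are the cases $\eta>0$ and $\eta=0$ of

$$\frac{\mathrm d\mu}{\mathrm dt}=P\big[h_\eta(U(\cdot;\mu))\big]-\mu. \tag{8}$$

### 2.2 Well-posedness and Stability

We first record that the solutions to be compared exist. For the limit equation, a sufficient condition is

$$m_*:=\inf_{\mu\in\mathfrak M}\|U(\cdot;\mu)_+\|_p>0. \tag{9}$$

In particular, (9) holds if $U\ge\underline U$ for a constant $\underline U>0$.

***Proposition 1***

*For each initial condition in $\mathfrak M$ and each $\eta>0$, the dynamic (5) has exactly one solution on $[0,+\infty)$. Under (9), so does the limit equation (6).*

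The next proposition is our main result. Its proof is independent of **Proposition 1**.

***Proposition 2***

*Let $T>0$ and $\eta>0$. Let $\mu_\eta$ and $\mu_0$ be solutions on $[0,T]$ to (5) and (6), respectively, with a common initial condition. Set $m=\min_{0\le t\le T}\|U(\cdot;\mu_0(t))_+\|_p$. Then*

$$\sup_{0\le t\le T}\|\mu_\eta(t)-\mu_0(t)\|\le\frac{\gamma}{K}\left(\exp\left(\frac{4KT}{\kappa m}\right)-1\right) \tag{10}$$

*with $\gamma=\eta/(2\kappa)$. In particular, the left-hand side tends to $0$ as $\eta\to+0$.*

*If $U\ge\underline U$ on $\Omega\times\mathfrak M$ for a constant $\underline U>0$, then $m\ge\underline U$, and (10) also holds with $\gamma=\eta^2/(4\kappa^2\underline U)$.*

The number $m$ does not depend on $\eta$. It is positive because it is the minimum of a positive function that is continuous by (4). The case $U\ge\underline U$ contains Proposition 2 of [4] and improves the rate in Eq. (32) there from $\eta$ to $\eta^2$.

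Two arbitrary noise intensities $\eta,\theta\ge0$ can be compared in the same way under (9). The function $h_\theta$ is $1$-Lipschitz and satisfies $h_\theta\ge h_0$ and $|h_\eta-h_\theta|\le|\eta-\theta|/(2\kappa)$. For a common initial condition, the proof of **Proposition 2** with $(h_\theta,\mu_\theta,m_*)$ in place of $(h_0,\mu_0,m)$ therefore gives

$$\sup_{0\le t\le T}\|\mu_\eta(t)-\mu_\theta(t)\|\le\frac{|\eta-\theta|}{2\kappa K}\left(\exp\left(\frac{4KT}{\kappa m_*}\right)-1\right). \tag{11}$$

This is a quantitative form of the parameter continuity stated in [4].

## 3 Application

The utility fitted in [4] to a casting-net fishing competition has the form

$$U(x;\mu)=-ax^2+b\int_\Omega|x-y|\,\mu(\mathrm dy)+d\left(\alpha-\int_\Omega g(x,y)\,\mu(\mathrm dy)\right)_+ \tag{12}$$

with $a=0.27$, $b=0.23$, $d=1$, and $\alpha=0.2$. Here $g:\Omega^2\to[0,1]$ is the indicator function of $\{y>x\}$ or a continuous regularization of it from above. At the uniform distribution, which is the initial condition used in [4], we have $U(0.8;\mu)=-0.0946$. The positivity assumption thus fails in this model.

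Our results apply to (12) for any $a,b>0$, $d\ge0$, $\alpha\in(0,1)$, and Borel measurable $g:\Omega^2\to[0,1]$. Condition (4) holds with $K=b+d$. To check (9), set $\ell=\min\{1,b/(2a)\}$. The last term of (12) is nonnegative, and $\int_0^\ell|x-y|\,\mathrm dx\ge\ell^2/4$ for every $y$. Hence, for every $\mu\in\mathfrak M$,

$$\|U(\cdot;\mu)_+\|_p\ge\|U(\cdot;\mu)_+\|_1\ge\int_0^\ell U(x;\mu)\,\mathrm dx\ge\frac{b\ell^2}{4}-\frac{a\ell^3}{3}\ge\frac{b\ell^2}{12}>0. \tag{13}$$

By **Propositions 1** and **2**, the limit equation of this model has a unique global solution, and the error is $O(\eta)$ on each finite time interval. The indicator function need not be regularized.

We next examine whether the rates can be improved. If $U$ does not depend on $\mu$ and satisfies (9), then (8) is linear, and

$$\mu_\eta(t)-\mu_0(t)=(1-e^{-t})\big(P[h_\eta(U)]-P[U_+]\big). \tag{14}$$

Firstly, let $U(x)=1+x$ and $\pi=P[U]$. Taylor expansion gives $h_\eta(U)^p=U^p\left(1+\tfrac14p^3\eta^2U^{-2}+O(\eta^4)\right)$ uniformly on $\Omega$. After normalization,

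$$\|P[h_\eta(U)]-\pi\|=\frac{p^3\eta^2}{4}\int_\Omega\left|U^{-2}-\int_\Omega U^{-2}\,\mathrm d\pi\right|\mathrm d\pi+O(\eta^4).$$

The integral is positive. The order $\eta^2$ is therefore optimal under the assumptions of [4], for every $\kappa\in(0,1]$.

Secondly, let $\kappa=1$ and $U(x)=(2x-1)_+$. The set $[0,1/2]$ has probability $0$ under $P[U_+]$. Under $P[h_\eta(U)]$ it has probability at least $\eta/(1+2\eta)$, because $h_\eta(0)=\eta/2$ and $\int_\Omega h_\eta(U)\,\mathrm dx\le1/4+\eta/2$. Thus, for $\kappa=1$, the order $\eta$ cannot be improved in general without a positive lower bound on $U$.

## 4 Conclusion

Writing the choice probabilities through a ratio of norms reduces the vanishing-noise limit of the rational logit dynamic to the triangle inequality and Gronwall's lemma. Under the assumptions of [4], this gives the optimal second-order rate. It also gives a first-order rate for sign-changing utilities as long as the denominator of the limit equation stays positive.

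Our bound grows exponentially in $T$, so it says nothing about the convergence of stationary states. We also do not treat states at which $U\le0$ almost everywhere, where (6) is undefined. Both questions would need further arguments.

## Appendix

***Proof of Proposition 2***

Let $v,w$ be bounded nonnegative Borel functions with nonzero $L^p$ norms. For $A\in\mathfrak B$, the ratios $r=\|v\mathbb I_A\|_p/\|v\|_p$ and $s=\|w\mathbb I_A\|_p/\|w\|_p$ lie in $[0,1]$ and satisfy

$$(r-s)\|v\|_p=\big(\|v\mathbb I_A\|_p-\|w\mathbb I_A\|_p\big)+s\big(\|w\|_p-\|v\|_p\big).$$

By the triangle inequality, each of the two terms on the right is at most $\|v-w\|_p$ in absolute value. Since $|r^p-s^p|\le p|r-s|$, (2) and (3) give

$$\|P[v]-P[w]\|\le4p\,\frac{\|v-w\|_p}{\|v\|_p}. \tag{15}$$

Now set $v_t=h_0(U(\cdot;\mu_0(t)))$, $w_t=h_\eta(U(\cdot;\mu_\eta(t)))$, and $D(t)=\|\mu_\eta(t)-\mu_0(t)\|$. In either case of the proposition, every value $u$ of $U$ satisfies

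$$0\le h_\eta(u)-h_0(u)=\frac{(\eta/\kappa)^2}{2\left(\sqrt{u^2+(\eta/\kappa)^2}+|u|\right)}\le\gamma,$$

because the denominator is at least $\max\{2\eta/\kappa,\,4|u|\}$. As $h_0$ is $1$-Lipschitz, (4) gives $|w_t-v_t|\le\gamma+KD(t)$ on $\Omega$. Moreover, $\|v_t\|_p\ge m$.

By (8) and the common initial condition, $\mu_\eta(t)-\mu_0(t)=\int_0^te^{\tau-t}\big(P[w_\tau]-P[v_\tau]\big)\,\mathrm d\tau$. Hence (15) yields

$$D(t)\le\frac{4p}{m}\int_0^t\big(\gamma+KD(\tau)\big)\,\mathrm d\tau,\quad 0\le t\le T.$$

Gronwall's lemma, applied to the continuous function $\gamma+KD$, gives $\gamma+KD(t)\le\gamma\exp(4pKt/m)$. This proves (10). □

***Proof of Proposition 1***

Set $F(\nu)=P[h_\eta(U(\cdot;\nu))]$ and $m_\eta=\inf_{\nu\in\mathfrak M}\|h_\eta(U(\cdot;\nu))\|_p$. For $\eta>0$ we have $m_\eta\ge h_\eta(\inf U)>0$, and for $\eta=0$ the positivity of $m_\eta$ is (9). Since $h_\eta$ is $1$-Lipschitz, (4) and (15) show that $F:\mathfrak M\to\mathfrak M$ is Lipschitz continuous with constant $L=4pK/m_\eta$.

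The solutions to (8) with initial condition $\bar\mu$ are exactly the fixed points of

$$(\Phi\mu)(t)=e^{-t}\bar\mu+\int_0^te^{\tau-t}F(\mu(\tau))\,\mathrm d\tau$$

among continuous paths $\mu:[0,+\infty)\to\mathfrak M$. The right-hand side is an average of probability measures, so $\Phi$ maps this set of paths into itself. Because $\mathfrak M$ is complete and bounded, the set of paths is complete in Bielecki's weighted metric [10],

$$\rho(\mu,\nu)=\sup_{t\ge0}e^{-Lt}\|\mu(t)-\nu(t)\|.$$

Finally,

$$\rho(\Phi\mu,\Phi\nu)\le\sup_{t\ge0}\int_0^tLe^{(L+1)(\tau-t)}\,\mathrm d\tau\;\rho(\mu,\nu)=\frac{L}{L+1}\,\rho(\mu,\nu).$$

Banach's fixed-point theorem gives a unique fixed point. □
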